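# What Would True Strata Labels Be Worth? Kolmogorov Widths Determine the Value of Counterfactual Labels for Incentive Policy Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li et al. (KDD 2023) sort user-item pairs into five counterfactual strata and identify the probability of each. The stratum of an individual pair is never recorded, and we ask what this costs. One learner is told the true strata of $m$ random pairs and may run any algorithm. Another holds $n$ ordinary records. Both choose a bundle of incentives for each user from the same menu. We show that the unavoidable reward gap is, up to logarithmic factors,

$$\frac mn\,\max_{1\le N\le n/m}\sqrt N\,d_{N-1},$$

where $d_N$ is the Kolmogorov $N$-width of the menu. The upper bound holds for all $n\ge m$ and assumes nothing about how strata vary across pairs. The lower bound holds for every menu once $n/m$ is at least the number of items and $m$ is large. For linear rules in $D$ item features, the worst-case exponent of $m/n$ is $1/2+1/(2D)$. If the excluded sixth stratum is allowed, the gap has order $d_0\sqrt{m/n}$ for every menu.

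**CCS CONCEPTS:** Information systems → Recommender systems; Theory of computation → Machine learning theory.

**KEYWORDS:** Counterfactual strata, Policy learning, Comparison of experiments, Kolmogorov width.

## 1 INTRODUCTION

A coupon earns money when it causes a purchase, and loses money when it discounts a purchase that would have happened anyway. Li et al. [13] formalize this with the five strata of Table 1. They show that release, collection and purchase logs identify all five probabilities, and they learn incentive policies from the estimates. The logs contain no stratum labels, so their experiments construct labels from rating data.

Suppose that a rival did have true labels. The rival may use any algorithm, including one that exploits structure for which no generalization bound is known. *How many ordinary records are needed to keep up with that rival on every population?*

This question also tests the purpose of identifying strata. The expected reward of a policy is a difference of two observable profits, so it can be estimated even when the strata are unidentified. It is therefore unclear what identification contributes to policy learning.

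The best published general answer that we know follows from the reduction of Hopkins et al. [8]. It matches $m$ labels with $n$ records at a loss of $O(\sqrt{m/n})$, and it does not use identification. We show that the true answer depends on identification and on how well the permitted policies can be approximated by linear subspaces. Table 2 summarizes the rates.

**Table 1: The five strata of [13] and the stratum it excludes. The incentive cost is $c\in(0,1)$.**

| Stratum | $C(1)$ | $Y(0)$ | $Y(1)$ | Coupon reward | Cash reward |
|---|---|---|---|---|---|
| Never Buyer (NB) | 0 | 0 | 0 | $0$ | $0$ |
| Never Taker (NT) | 0 | 1 | 1 | $0$ | $0$ |
| Coupon Taker (CT) | 1 | 0 | 0 | $0$ | $-c$ |
| Coupon Buyer (CB) | 1 | 0 | 1 | $1$ | $1$ |
| Always Buyer (AB) | 1 | 1 | 1 | $-c$ | $-c$ |
| Excluded (EX) | 1 | 1 | 0 | $-1-c$ | $-1-2c$ |

**Table 2: The gap between $m$ labels and $n$ records, up to logarithms, in the range of Theorem 3.2.**

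| Menu | Five strata | Six strata |
|---|---|---|
| Cut-offs in a fixed item ranking | $m/n$ | $\sqrt{m/n}$ |
| Linear rules in $D$ features, worst catalog | $(m/n)^{1/2+1/(2D)}$ | $\sqrt{m/n}$ |
| Hadamard bundles on about $n/m$ items | $\sqrt{m/n}$ | $\sqrt{m/n}$ |

This paper makes three contributions.

- We convert any learner that uses labels into one that uses records and obeys the same menu. Its loss is controlled by the widths of the menu (Theorem 3.1).
- We prove a matching lower bound for each menu separately (Theorem 3.2). This gives the exact exponent for linear rules (Corollary 5.2).
- We determine the gap up to constants when the reward is identified but the strata are not (Theorem 4.1).

## 2 PRELIMINARIES AND DISCUSSIONS

### 2.1 Problem Setup

Let $\mathcal U$ be a finite set of users and $\mathcal I$ a set of $\ell$ items. Write $O(t)=(C(t),Y(t))$ for collection and purchase under release decision $t\in\{0,1\}$, with $C(0)=0$. A *population* $p$ gives each pair $x=(u,i)$ an arbitrary distribution $p_x$ on the five strata. There are two kinds of data, and all draws are independent.

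- A *label* is $(x,S)$, where $x$ is uniform and $S\sim p_x$.
- A *record* is $(x,T,O(T))$. Here $(x,S)$ is drawn in the same way, and $T\sim\mathrm{Bernoulli}(e_x)$ is independent of $S$ given $x$.

The propensities $e_x\in[\omega,1-\omega]$ are known. The symbols $\lesssim$ and $\asymp$ hide positive constants depending only on $c$ and $\omega>0$.

The reward in Table 1 is $(1+c)(Y(1)-Y(0))$, minus $cC(1)Y(1)$ for coupons or $cC(1)$ for cash. Hence, on all six strata,

$$r(S)=f_0(O(0))+f_1(O(1)),\qquad |f_t|\le2. \tag{1}$$

On the five strata, the identification formulas of [13] say more. For each stratum $s$ there are sets $E_0,E_1$ with

$$\mathbb I(S=s)=\mathbb I(O(0)\in E_0)-\mathbb I(O(1)\in E_1). \tag{2}$$

For NB, NT and CT, take $E_0$ to be everything and $E_1$ to be the complement of that stratum's treated outcome. For CB, take $\{Y=0\}$ in both arms. For AB, take $E_0=\{Y=1\}$ and $E_1=\{(0,1)\}$.

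### 2.2 Menus and Their Widths

Give $\mathbb R^{\mathcal I}$ the inner product $\langle f,g\rangle=\ell^{-1}\sum_i f_ig_i$ and its norm $\|\cdot\|$. A *menu* $\mathcal W\subset[0,1]^{\mathcal I}$ is a set of $M\ge2$ bundles, including the empty bundle $0$. A *policy* chooses $\pi_u\in\operatorname{conv}\mathcal W$ for each user. Its reward is

$$R_p(\pi)=\operatorname{avg}_u\langle\pi_u,r_p(u)\rangle,\qquad r_p(u)_i=\sum_s p_{(u,i)}(s)\,r(s).$$

The *Kolmogorov width* of the menu is

$$d_N=\min_{\dim E\le N}\ \max_{w\in\mathcal W}\ \operatorname{dist}(w,E),$$

where $E$ ranges over linear subspaces. Thus $d_0=\max_w\|w\|\le1$. For $n\ge m\ge1$, put

$$\alpha=\frac mn,\qquad L=\log(2M),\qquad \kappa=\max_{1\le N\le n/m}\sqrt N\,d_{N-1}.$$

### 2.3 The Reward Gap

A *label learner* $\mathsf A$ maps $m$ labels to a policy. A *record learner* $\mathsf B$ maps $n$ records to a policy. For a given menu, define

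$$\mathrm{Gap}(m,n)=\sup_{\mathcal U,\,e,\,\mathsf A}\ \inf_{\mathsf B}\ \sup_p\ \big[\mathbb E R_p(\mathsf A)-\mathbb E R_p(\mathsf B)\big].$$

The learner $\mathsf B$ may depend on $\mathsf A$, but it must work for all populations at once. Every expected-reward guarantee for $\mathsf A$, under any modeling assumption, then transfers to $\mathsf B$ with loss at most $\mathrm{Gap}(m,n)$.

## 3 PROPOSED METHODS

### 3.1 Limitations of Existing Reductions

Maximizing an unbiased reward estimate over all policies loses $O(\sqrt{|\mathcal U|L/n})$. This bound is empty when users outnumber records, although $\mathsf A$ may do well by sharing information across users.

Following [8], one can instead draw $m$ pairs, run $\mathsf A$ on all $5^m$ labelings, and select among the outputs using the records. This loses $O(\sqrt\alpha)$. The argument uses only (1), so it cannot show any benefit of (2).

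### 3.2 A Minimax Learner from Records

Given $\mathsf A$, let $\mathsf B_{\mathsf A}$ minimize $\sup_p[\mathbb ER_p(\mathsf A)-\mathbb ER_p(\mathsf B)]$. There are finitely many record sequences, so this is a convex program over a compact set. We make no claim about its running time.

**Theorem 3.1 (Upper Bound).** *Let $n\ge m\ge1$ and $\eta=\kappa\alpha L\log(2/\alpha)$. For every label learner $\mathsf A$ and every population $p$,*

$$\mathbb ER_p(\mathsf A)-\mathbb ER_p(\mathsf B_{\mathsf A})\lesssim\eta\log(2+1/\eta).$$

The bound does not depend on the number of users. A budget per user can be built into the menu. Taking a single "user" whose items are all user-item pairs covers a finite policy class under a global budget, as in Theorem 4.1 of [13].

The proof places a prior on $p$ and compares one more label with one more record. Suppose that a label can reverse the order of two nearly optimal bundles. Then records either improve the choice of bundle or change the posterior stratum probabilities. The total change in those probabilities is bounded, and $\kappa$ sets the rate of exchange between the two effects.

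### 3.3 Optimality for Every Menu

**Theorem 3.2 (Lower Bound).** *There is a constant $C_0$, depending only on $c$, such that for every menu, if $n\ge\ell m$ and $m^2\ge C_0nL$, then*

$$\mathrm{Gap}(m,n)\gtrsim\kappa\alpha/L.$$

At a fixed ratio $n/m$, the second condition only asks that $m$ be large. The construction hides rare Coupon Buyers among common Always Buyers. A label exposes such a buyer, while a record carries very little evidence of one. The locations of these buyers indicate which bundles suit other users.

For bundles with entries in $\{0,1\}$ we have $\kappa\ge\ell^{-1/2}$, so the two theorems combine as follows.

**Corollary 3.3.** *For $\mathcal W\subset\{0,1\}^{\mathcal I}$, under the conditions of Theorem 3.2,*

$$\kappa\alpha/L\ \lesssim\ \mathrm{Gap}(m,n)\ \lesssim\ \kappa\alpha L\log^2(2/\alpha).$$

## 4 THE ROLE OF IDENTIFICATION

Now allow the stratum EX, and write $\mathrm{Gap}_6$ for the resulting gap. Equation (1) still holds, so the reward of every policy remains identified. Equation (2) fails, because an equal mixture of CT and AB produces the same records as an equal mixture of CB and EX.

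**Theorem 4.1 (Six Strata).** *For every menu and all $n\ge m$, $\mathrm{Gap}_6(m,n)\lesssim d_0\sqrt\alpha$. If $n\ge\ell m$, then $\mathrm{Gap}_6(m,n)\asymp d_0\sqrt\alpha$.*

The value $d_0\sqrt\alpha$ is the order that $\kappa\alpha$ would have if the widths never decreased. Thus, up to logarithms, identification narrows the gap exactly to the extent that the widths decay.

## 5 EXAMPLES

We report no experiments. Instead we evaluate the gap for three menus.

**Corollary 5.1 (The Two Extremes).** *Assume the conditions of Theorem 3.2.*

*(a) If the bundles are the initial segments of a fixed item ranking, then $\kappa\asymp1$. The gap is $m/n$ up to logarithms.*

*(b) If $\ell\ge2$ is a power of two and the nonempty bundles are the vectors $(1+\chi)/2$, for the rows $\chi$ of a Sylvester–Hadamard matrix, then $\kappa\asymp\sqrt\ell$. For $\ell\asymp n/m$, the gap is $\sqrt{m/n}$ up to logarithms.*

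Both menus have $\ell+1$ bundles, so a bound based on the number of policies cannot tell them apart. Part (b) also shows that the reduction of [8] is essentially optimal for some menus, even when the strata are identified.

**Corollary 5.2 (Linear Rules).** *Fix $D\ge1$. Let items have features in $\mathbb R^D$, and let the menu consist of all sets of items cut out by halfspaces. If $n\ge2m$ and $m^2\ge C_D\,n\log(n/m)$, the supremum of $\mathrm{Gap}(m,n)$ over catalogs is*

$$(m/n)^{\frac12+\frac1{2D}},$$

*up to powers of $\log(n/m)$ and constants that may also depend on $D$.*

So for large $m$, matching $m$ labels to within $\varepsilon$ takes about $m\,\varepsilon^{-2D/(D+1)}$ records in the worst case.

## 6 RELATED WORK

**Counterfactual Policy Learning.** The five strata and their identification are due to Li et al. [13]. Koch and Imai [10] show that additive counterfactual losses, such as (1), are the ones whose risk differences are identified. Regret bounds such as [2, 9] compare a learner with the best policy in a class. Xiang et al. [23] study the purchase of counterfactual annotations for off-policy evaluation. Our benchmark is an arbitrary learner that receives labels.

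**Learning from Weak Labels.** Unbiased corrected losses transfer generalization bounds to corrupted labels [17, 21]. Fotakis et al. [6] efficiently simulate statistical query algorithms from coarse labels, of which records are an example. The closest result that applies to arbitrary algorithms is that of Hopkins et al. [8], discussed in Section 3.1. Our gap is a deficiency in the sense of Le Cam [11], restricted to one decision problem.

**Proof Techniques.** The ellipsoids in Lemma A.3 are related to Lewis's change of density [12] and to log-determinant barriers for bandits [5]. Dyadic ellipsoid decompositions and quantities close to $\kappa$ appear in differential privacy and discrepancy theory [15, 18]. Lemma A.4 is a weighted form of the pinning argument [16, 19]. The use of scores in the lower bound resembles the score attack [4].

## 7 CONCLUSION

The value of counterfactual labels is governed by the Kolmogorov widths of the menu when the five strata are identified, and by its radius alone when the sixth stratum is allowed. The results concern sample size and assume known propensities. We have not removed the logarithmic factors, and the factor $L$ matters for exponentially large menus. A hard budget shared by many users is covered only through the single-menu formulation of Section 3.2.

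## REFERENCES

[1] R. Alexander. 1990. Geometric methods in the study of irregularities of distribution. *Combinatorica* 10.

[2] S. Athey and S. Wager. 2021. Policy learning with observational data. *Econometrica* 89.

[3] S. Boucheron, G. Lugosi, and P. Massart. 2013. *Concentration Inequalities.* Oxford University Press.

[4] T. T. Cai, Y. Wang, and L. Zhang. 2023. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152.

[5] D. Foster, C. Gentile, M. Mohri, and J. Zimmert. 2020. Adapting to misspecification in contextual bandits. In *NeurIPS*.

[6] D. Fotakis, A. Kalavasis, V. Kontonis, and C. Tzamos. 2021. Efficient algorithms for learning from coarse labels. In *COLT*.

[7] D. Haussler. 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.

[8] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. 2024. Realizable learning is all you need. *TheoretiCS* 3.

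[9] T. Kitagawa and A. Tetenov. 2018. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86.

[10] B. Koch and K. Imai. 2025. Statistical decision theory with counterfactual loss. arXiv:2505.08908.

[11] L. Le Cam. 1964. Sufficiency and approximate sufficiency. *Ann. Math. Statist.* 35.

[12] D. R. Lewis. 1978. Finite dimensional subspaces of $L_p$. *Studia Math.* 63.

[13] H. Li, C. Zheng, P. Wu, K. Kuang, Y. Liu, and P. Cui. 2023. Who should be given incentives? Counterfactual optimal treatment regimes learning for recommendation. In *KDD*.

[14] J. Matoušek. 1999. *Geometric Discrepancy.* Springer.

[15] J. Matoušek, A. Nikolov, and K. Talwar. 2020. Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*

[16] A. Montanari. 2008. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.

[17] N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. 2013. Learning with noisy labels. In *NeurIPS*.

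[18] A. Nikolov, K. Talwar, and L. Zhang. 2013. The geometry of differential privacy: The sparse and approximate cases. In *STOC*.

[19] P. Raghavendra and N. Tan. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*.

[20] M. Sion. 1958. On general minimax theorems. *Pacific J. Math.* 8.

[21] B. van Rooyen and R. Williamson. 2015. Learning in the presence of corruption. arXiv:1504.00091.

[22] R. Vershynin. 2018. *High-Dimensional Probability.* Cambridge University Press.

[23] B. Xiang, A. Eshragh, Y. Li, and K. Wang. 2026. Budgeted multi-source counterfactual annotation for off-policy evaluation. arXiv:2610.10974.

## A PROOF

**Lemma A.1 (Standard Facts).**

*(a) For affine functions $F_p$ on a compact convex subset of a Euclidean space, $\min_y\sup_pF_p(y)=\sup_\mu\min_y\mathbb E_{p\sim\mu}F_p(y)$, where $\mu$ ranges over finitely supported priors [20].*

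*(b) If $\mathbb E\exp(Z^2/v)\le e$, then $\log\mathbb Ee^{Z-\mathbb EZ}\lesssim v$ [22, Chapter 2].*

*(c) Suppose each of $M$ variables is a sum of independent centered terms, bounded by $b$ in absolute value and with total variance at most $v$. Then their expected maximum is $\lesssim\sqrt{vL}+bL$ [3, Chapter 2].*

*(d) For a standard Gaussian vector $\theta$ and a Lipschitz function $F$, integration by parts gives $\mathbb E[\theta F(\theta)]=\mathbb E\nabla F(\theta)$.*

### A.1 Proof of Theorem 3.1

Giving no incentives loses at most $d_0\le\min(1,\kappa)$. We may therefore assume $n\ge2m$ and $\eta\le1$. Round $\eta$ down to a power of two, and put

$$\Lambda=\log(2+1/\eta),\qquad k_*=\lfloor\log_2(1/\alpha)\rfloor\ge1,\qquad\tau=3k_*\kappa .$$

Then $\eta\asymp L\tau\alpha$. A *scale* is a number $\sigma\in\{\eta,2\eta,4\eta,\dots,2\}$. There are $O(\Lambda)$ scales.

Let $z,\Delta\in[-2,2]^{\mathcal I}$. Define $h(z)=\max_w\langle w,z\rangle$, fix a maximizer $w^*$, and put

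$$g_w=h(z)-\langle w,z\rangle\in[0,2],\qquad y_w=\langle w-w^*,\Delta\rangle\in[-2,2],$$

$$o_\sigma=\min\Big\{\sigma,\max_{w:\,g_w\le\sigma}|y_w|\Big\},\qquad\Theta(z,\Delta)=\max_\sigma\frac{o_\sigma^2}{\sigma}.$$

Thus $\Theta$ measures how much $\Delta$ disturbs the nearly optimal bundles. We approximate $h$ by two functions. The first has curvature bounded above in terms of $\Theta$, and the second has curvature bounded below.

**Lemma A.2.** *Let $\varepsilon=\eta/L$ and $\Phi(z)=\varepsilon\log\sum_we^{\langle w,z\rangle/\varepsilon}$. Then $h\le\Phi\le h+\eta$, and*

$$\Phi(z+\Delta)-\Phi(z)-\langle\nabla\Phi(z),\Delta\rangle\lesssim L\,\Theta(z,\Delta).$$

*Proof.* The first claim is immediate. Let $\sigma\le\eta+2g_w$ be the smallest scale that is at least $g_w$. If $|y_w|\le\sigma$, then $y_w^2\le\Theta\sigma$. Otherwise, the largest scale not exceeding $|y_w|$ shows that $\Theta\ge|y_w|/2$. Hence

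$$y_w^2\le\max\{4\Theta^2,\ \Theta(\eta+2g_w)\}.$$

Draw $w$ with probability proportional to $e^{-g_w/\varepsilon}$. The quantity to be bounded is $\varepsilon\log\mathbb Ee^{(y_w-\mathbb Ey_w)/\varepsilon}$. The normalizing sum is at least one, so Cauchy–Schwarz gives $\mathbb Ee^{g_w/(2\varepsilon)}\le\sqrt M$.

If $\Theta=0$, there is nothing to prove. If $0<\Theta\le\eta$, then $y_w^2\le\Theta(4\eta+2g_w)$. By Jensen's inequality,

$$\mathbb E\exp\big(y_w^2/(8\Theta\eta)\big)\le e^{1/2}M^{1/(4L)}\le e.$$

Lemma A.1(b) now gives the bound $O(\Theta\eta/\varepsilon)=O(L\Theta)$. If $\Theta>\eta$, then $|y_w|\le2\Theta+g_w/2$, and the quantity is at most $4\Theta+\varepsilon\log M\le5\Theta$. □

**Lemma A.3.** *There is a function $\Gamma$ with $0\le\Gamma-h\lesssim\eta\Lambda$ and the following property. For all $z,\Delta$ there are vectors $\gamma,v$, with $H:=\langle v,\Delta\rangle\ge0$, such that*

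$$\Gamma(z+\Delta')\ge\Gamma(z)+\langle\gamma+\lambda v,\Delta'\rangle-\lambda^2H\quad\text{for all }\Delta'\text{ and }|\lambda|\le1, \tag{3}$$

$$\Theta(z,\Delta)\lesssim\frac{\kappa^2\alpha\|\Delta\|^2}{\eta}+\tau\|\Delta\|\sqrt{H/\eta}. \tag{4}$$

*Proof.* **Step 1: an ellipsoid around the menu.** For $0\le k\le k_*$, choose a subspace of dimension less than $2^k$ that is within distance $\kappa2^{-k/2}$ of every bundle. Let $P_k$ project orthogonally onto the sum of the subspaces with indices $0,\dots,k$. Then $P_0=0$, $\operatorname{rank}P_k\le2^{k+1}$, and

$$\|(P_k-P_{k-1})w\|^2\le2\kappa^22^{-k},\qquad\|w-P_{k_*}w\|^2\le\kappa^22^{-k_*}.$$

Append an orthonormal coordinate and write $\tilde w=(w,\kappa)$. Put $\rho=2\kappa^22^{-k_*}\le4\kappa^2\alpha$. For an operator $Q\succeq0$ on the enlarged space, let

$$\bar Q=Q+\rho I,\qquad b_w(Q)=\langle\tilde w,\bar Q^{-1}\tilde w\rangle^{1/2}>0.$$

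The operator

$$Q_0=\Big(4k_*\kappa^2\sum_{k=1}^{k_*}2^{-k}(P_k-P_{k-1})\Big)\oplus\kappa^2$$

satisfies $b_w(Q_0)^2\le\frac12+\frac12+1=2$ and $\operatorname{tr}Q_0\le(8k_*^2+1)\kappa^2\le\tau^2$. Define

$$\Gamma_\sigma(z)=\min_{Q\succeq0}\Big[\max_w\big(\langle w,z\rangle+\sigma b_w(Q)\big)+\frac{\sigma\operatorname{tr}Q}{\tau^2}\Big].$$

The minimum is attained, and $h\le\Gamma_\sigma\le h+3\sigma$. Let $\Gamma$ be the average of the $\Gamma_\sigma$ with weights proportional to $1/\sigma$. These weights lie in $[\eta/(2\sigma),\eta/\sigma]$, so $0\le\Gamma-h\lesssim\eta\Lambda$.

**Step 2: optimality conditions.** Fix $z$, $\sigma$ and a minimizer $Q$, and write $b_w=b_w(Q)$. The first-order conditions give a probability vector $q$, supported on bundles attaining the inner maximum, such that

$$\Sigma=\sum_w\frac{q_w}{b_w}\,\tilde w\otimes\tilde w,\qquad Z=I-\frac{\tau^2}2\bar Q^{-1}\Sigma\bar Q^{-1}$$

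satisfy $Z\succeq0$ and $ZQ=QZ=0$. Also $I-Z\succeq0$. Consequently

$$\tfrac{\tau^2}2\Sigma=Q^2+2\rho Q+\rho^2(I-Z)\succeq Q^2. \tag{5}$$

**Step 3: reweighting $q$.** Suppose $|f_w|\le1/2$ and $\sum_wq_wf_w=0$. We claim that

$$\Gamma_\sigma(z+\Delta')\ge\Gamma_\sigma(z)+\sum_wq_w(1+f_w)\langle w,\Delta'\rangle-\sigma\sum_wq_wb_wf_w^2. \tag{6}$$

For any $Q'\succeq0$, write $\bar Q'=\bar Q^{1/2}e^X\bar Q^{1/2}$ with $X$ self-adjoint. Let $x_w$ be the quadratic form of $X$ at the unit vector $\bar Q^{-1/2}\tilde w/b_w$. Jensen's inequality gives $b_w(Q')\ge b_we^{-x_w/2}$. Since $\operatorname{tr}Z(Q'-Q)\ge0$ and $e^X-I\succeq X$,

$$\operatorname{tr}(Q'-Q)\ge\operatorname{tr}\big[(I-Z)\bar Q^{1/2}X\bar Q^{1/2}\big]=\frac{\tau^2}2\sum_wq_wb_wx_w.$$

In the objective at $(z+\Delta',Q')$, bound the maximum below by the average with weights $q_w(1+f_w)$. Then apply

$$(1+f)e^{-x/2}+x/2\ge1+\log(1+f)\ge1+f-f^2.$$

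Because $\langle w,z\rangle+\sigma b_w$ is constant on the support of $q$, this gives (6).

**Step 4: choosing the reweighting.** Let $\sigma$ attain the maximum defining $\Theta$. Choose $\tilde\Delta=(\Delta,y)$ so that $\sum_wq_w\langle\tilde w,\tilde\Delta\rangle/b_w=0$. Then $-\kappa y$ is a weighted mean of the numbers $\langle w,\Delta\rangle$. Since $\|w\|\le\kappa$, we get $\|\tilde\Delta\|^2\le2\|\Delta\|^2$.

Put $a^2=\langle\tilde\Delta,\bar Q\tilde\Delta\rangle$, so that $|\langle\tilde w,\tilde\Delta\rangle|\le ab_w$. If $g_w\le\sigma$, then $\Gamma_\sigma\le h+3\sigma$ forces $b_w\le4$. Therefore $o_\sigma\le8a$.

Apply (6) with

$$f_w=\lambda\phi_w,\qquad\phi_w=\frac{\langle\tilde w,\tilde\Delta\rangle}{b_w(\sigma+2a)}.$$

Put $v_\sigma=\sum_wq_w\phi_ww$. Then

$$H_\sigma:=\langle v_\sigma,\Delta\rangle=\frac{\langle\tilde\Delta,\Sigma\tilde\Delta\rangle}{\sigma+2a},\qquad\sigma\sum_wq_wb_w\phi_w^2\le H_\sigma.$$

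At all other scales, apply (6) with $f=0$. Averaging over scales gives (3) with $H\ge\eta H_\sigma/(2\sigma)$.

If $a^2\le2\rho\|\tilde\Delta\|^2$, then $\Theta\le64a^2/\eta\lesssim\kappa^2\alpha\|\Delta\|^2/\eta$. Otherwise,

$$a^2/2\le\langle\tilde\Delta,Q\tilde\Delta\rangle\le\|\tilde\Delta\|\,\|Q\tilde\Delta\|.$$

The function $a^4/(\sigma+2a)$ increases in $a$, and $o_\sigma\le\min(\sigma,8a)$. So (5) gives

$$H_\sigma\ge\frac{a^4}{4\tau^2\|\Delta\|^2(\sigma+2a)}\gtrsim\frac{o_\sigma^4}{\tau^2\|\Delta\|^2\sigma}=\frac{\sigma\Theta^2}{\tau^2\|\Delta\|^2}.$$

In both cases (4) follows. □

**Reduction to a prior.** By Lemma A.1(a), it suffices to treat a fixed finitely supported prior on $p$. Given a history of $k$ labels and $j$ records, let $z_u$ and $\beta_{x,s}$ be the posterior means of $r_p(u)$ and $p_x(s)$. For $F\in\{h,\Phi,\Gamma\}$, write

$$F(k,j)=\mathbb E\operatorname{avg}_uF(z_u),\qquad\partial F(k,j)=F(k,j+1)-F(k,j).$$

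The best Bayes reward from these data is $h(k,j)$. We must show that $h(m,0)-h(0,n)\lesssim\eta\Lambda$.

A further label $(x,s)$ moves $z_u$ by a vector $\Delta=\Delta_{u,x,s}$. With $\beta=\beta_{x,s}$, Bayes' rule gives

$$\beta\Delta=\operatorname{Cov}\big(r_p(u),p_x(s)\mid\text{history}\big). \tag{7}$$

Put $V_{u,x,s}=\beta\|\Delta\|^2/(\beta+\eta)$. Terms with $\beta=0$ are taken to be zero. Finally, define

$$\psi(\beta)=-\frac1\eta\int_0^\beta\log(1+\eta/y)\,dy,\qquad\Psi(k,j)=\mathbb E\operatorname{avg}_x\sum_s\psi(\beta_{x,s}).$$

**Lemma A.4.** *For any $\eta\in(0,1]$, with five or six strata, $|\Psi|\lesssim\Lambda$ and*

$$\mathbb E\operatorname{avg}_{u,x}\sum_sV_{u,x,s}\lesssim\partial\Psi(k,j).$$

*Proof.* Integration gives $|\psi|\le1+\log(1+1/\eta)$ on $[0,1]$. Also $\psi''(\beta)=1/(\beta(\beta+\eta))$.

Fix the history and $u,i,x,s$. A record at $(u,i)$ in arm $t$ moves $\beta_{x,s}$ by a centered amount $\xi_t$. By (1) and (7),

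$$\beta\Delta_i=\sum_t\mathbb E[f_t(O(t))\xi_t].$$

Hence $\mathbb E|\xi_0|+\mathbb E|\xi_1|\ge\beta|\Delta_i|/2$.

Since $\psi''$ decreases, the first-order Taylor remainder of $\psi$ at $\beta$ is at least $\varphi(|\xi_t|)$, where

$$\varphi(y)=\int_0^y(y-y')\,\psi''(\beta+y')\,dy'.$$

This function is convex and increasing, and $\varphi(y)\ge y^2/(8\beta(\beta+\eta))$ for $y\le\beta$. Each arm has probability at least $\omega$, and $|\Delta_i|\le4$. By Jensen's inequality, the expected increase of $\psi(\beta_{x,s})$ is at least

$$2\omega\,\varphi(\beta|\Delta_i|/4)\gtrsim\frac{\beta\Delta_i^2}{\beta+\eta}.$$

Average over $u,i,x$ and the history, and sum over $s$. □

**Lemma A.5.** *There are $A\lesssim L(d_0^2+\kappa^2\alpha/\eta)$ and $B\lesssim L^2\tau^2/\eta$ such that, for all $k,j$ and all $K>0$,*

$$\Phi(k+1,j)-\Phi(k,j)\le K\,\partial\Gamma(k,j)+(A+B/K)\,\partial\Psi(k,j).$$

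*Proof.* Fix the history and $u,x$. A record at $x$ in arm $t$ moves $z_u$ by a centered vector $\Delta'_t$. Let $\Upsilon$ be the expected increase of $\Gamma(z_u)$ from a record at $x$. By (3) with $\lambda=0$, each arm contributes a nonnegative amount.

Fix a stratum $s$. Equations (2) and (7) give

$$\beta\Delta=\mathbb E[\mathbb I_{E_0}\Delta'_0]-\mathbb E[\mathbb I_{E_1}\Delta'_1].$$

This is the only use of identification. Apply (3) with $\lambda=(\beta/4)\mathbb I_{E_0}$ in arm 0 and $\lambda=-(\beta/4)\mathbb I_{E_1}$ in arm 1. The two expected increases sum to at least $\beta^2H/4-\beta^2H/8$. Therefore $\Upsilon\ge\omega\beta^2H/8$.

Write $V=V_{u,x,s}$. If $\beta<\eta$, then $\Theta\le4d_0^2\|\Delta\|^2/\eta$ gives $\beta\Theta\le8d_0^2V$. If $\beta\ge\eta$, then $\|\Delta\|^2\le2V$, and we use (4). In both cases,

$$\beta\Theta\lesssim(d_0^2+\kappa^2\alpha/\eta)V+\tau\sqrt{V\Upsilon/\eta}.$$

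Since $\sum_s\beta\Delta=0$, Lemma A.2 bounds the expected increase of $\Phi(z_u)$ from a label at $x$ by $O(L\sum_s\beta\Theta)$. By the AM–GM inequality, each of the five square-root terms contributes at most

$$K\Upsilon/5+O\big(L^2\tau^2V/(\eta K)\big).$$

Average over $u,x$ and the history, and apply Lemma A.4. □

**Exchanging labels for records.** Let $J_0<\dots<J_{2m}$ be a uniformly random subset of $\{0,\dots,n\}$ of size $2m+1$. For $a\le2m-1$, counting gives

$$\mathbb P(J_a\le j<J_{a+1})=\frac{\binom{j+1}{a+1}\binom{n-j}{2m-a}}{\binom{n+1}{2m+1}}=\frac{j+1}{a+1}\,\mathbb P(J_a=j).$$

Apply Lemma A.5 at $j=J_a$ with $K=(J_a+1)/(a+1)$. The identity above yields

$$\mathbb E\Phi(k+1,J_a)-\mathbb E\Phi(k,J_a)\le\mathbb E\Gamma(k,J_{a+1})-\mathbb E\Gamma(k,J_a)+\mathcal E_{k,a}, \tag{8}$$

where

$$\mathcal E_{k,a}=\sum_j\mathbb P(J_a=j)\Big(A+B\,\frac{a+1}{j+1}\Big)\partial\Psi(k,j).$$

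For every $j$,

$$\sum_a\mathbb P(J_a=j)=\frac{2m+1}{n+1}\le3\alpha,\qquad\sum_aa\,\mathbb P(J_a=j)=j\,\frac{(2m+1)2m}{(n+1)n}\le6j\alpha^2.$$

The increments $\partial\Psi(k,j)$ are nonnegative, and their sum over $j$ is $O(\Lambda)$. Using $a+1\le2a$ for $a\ge1$, we obtain

$$\sum_{a=1}^{2m-1}\mathcal E_{k,a}\lesssim(A\alpha+B\alpha^2)\Lambda\lesssim\eta\Lambda.$$

The last step uses $d_0^2\le\kappa\le\tau$ and $\eta\asymp L\tau\alpha$.

For $0\le k\le m$, put $F_k=\sum_{a=m-k+1}^{2m-k}\mathbb E\Phi(k,J_a)$. For $k<m$, sum (8) over $a=m-k,\dots,2m-k-1$. The $\Gamma$ terms telescope, and replacing the two remaining ones by $\Phi$ costs $O(\eta\Lambda)$. Hence $F_{k+1}-F_k\lesssim\eta\Lambda$.

By convexity, $\Phi(k,j)$ is nondecreasing in $j$. So $F_m\ge m\Phi(m,0)$ and $F_0\le m\Phi(0,n)$. Therefore

$$h(m,0)-h(0,n)\le\eta+\frac{F_m-F_0}m\lesssim\eta\Lambda.\qquad\square$$

### A.2 Proof of Theorem 3.2

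**Directions.** Choose $N$ with $\kappa=\sqrt N\,d$, where $d=d_{N-1}>0$. Then $N\le\min(\ell,M)$. By maximality, some subspace $E$ of dimension at most $\lceil N/2\rceil-1$ is within distance $\sqrt2d$ of every bundle.

Put $k=N-\lceil N/2\rceil+1\in[N/2,N]$. We construct $v_1,\dots,v_k$ in order. The space $E+\operatorname{span}(v_1,\dots,v_{b-1})$ has dimension less than $N$, so some bundle $w^b$ is at distance at least $d$ from it. Let $v_b$ be the normalized residual of $w^b$.

The vectors $v_b$ are orthonormal and orthogonal to $E$. Write $W(w)=(\langle w,v_b\rangle)_{b\le k}$, and let $|\cdot|$ be the usual norm on $\mathbb R^k$. Then

$$W(w^b)_b\ge d,\qquad|W(w)|\le\sqrt2d\quad(w\in\mathcal W),\qquad\sum_bv_b(i)^2\le\ell\quad(i\in\mathcal I).$$

**The prior.** For a small constant $\epsilon\le c/4$, put

$$t=\epsilon\alpha\sqrt k/L,\qquad\delta=t\sqrt k,\qquad G=\lceil4m\delta\rceil.$$

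Since $\alpha\ell\le1$, we have $\delta\le t\sqrt\ell\le\epsilon/L$. With $C_0=1/(4\epsilon)$, we also have $4m\delta\ge1$. Hence $\mu:=m\delta/(2G)\in[1/16,1/8]$.

Take disjoint item sets $\mathcal I_1,\dots,\mathcal I_k$, each of size $\lfloor\ell/k\rfloor$. There are $G$ couples of users, each consisting of a *carrier* and a *target*. Each couple has an independent standard Gaussian vector $\theta\in\mathbb R^k$. Let $\chi$ denote clipping to $[0,1]$.

- For the carrier and $i\in\mathcal I_b$, the probabilities of CB, AB and NB are $\delta\chi(\theta_b)$, $\frac12-\delta\chi(\theta_b)$ and $\frac12$. On the remaining items they are $0,\frac12,\frac12$.
- For the target, let $\xi=t\sum_b\theta_bv_b$, and let $\bar\xi$ be its coordinatewise clipping to $[-c/8,c/8]$. The probabilities of CB and AB are $c/4+\bar\xi_i$ and $1/4-\bar\xi_i$. The remainder goes to NB.

All carrier rewards are nonpositive. The target's reward vector is $(1+c)\bar\xi$. Both statements hold for coupons and for cash.

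**Clipping is negligible.** A centered Gaussian $Z$ of variance $s^2$ satisfies $\mathbb E(|Z|-a)_+^2\le s^2e^{-a^2/(2s^2)}$. The variances of the $\xi_i$ average to $t^2k$ and are at most $\epsilon^2/L^2$. Also $d_0\le\sqrt N\,d$. Therefore

$$\mathbb E\max_w|\langle w,\xi-\bar\xi\rangle|\le td\,N\exp\Big(-\frac{c^2L^2}{256\epsilon^2}\Big).$$

Since $N\le M$, this is at most $td/1000$ for small $\epsilon$, uniformly over menus. It remains to compare the values of $\langle\pi,\xi\rangle=t\,W(\pi)\cdot\theta$, where $\pi$ is the target's allocation.

**The label learner.** Give nothing to carriers. If a carrier has exactly one CB label, and its item lies in $\mathcal I_b$, give $w^b$ to the corresponding target. Otherwise give that target nothing.

Put $q=\delta|\mathcal I_1|/(2G\ell)$ and $P=q\sum_b\chi(\theta_b)$. Then $mP\le\mu$ and $mkq\ge\mu/2$. The bundle $w^b$ is selected through $\mathcal I_b$ with probability $mq\chi(\theta_b)(1-P)^{m-1}$. We have $1-\mu\le(1-P)^{m-1}\le1$ and $\mathbb E[\theta_b\chi(\theta_b)]=\mathbb P(0<\theta_b<1)>0.34$. Thus

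$$\mathbb E\langle\pi,\xi\rangle\ge t\,mkq\,\big(0.34\,d-\mu\sqrt2d\big)\ge td/200.$$

**Any record learner.** The law of a treated record does not depend on $\theta$. In the control arm, the purchase probability is the AB probability, which lies in $[1/8,1/2]$ and is Lipschitz in $\theta$.

Let $\mathcal S$ be the gradient of the log-likelihood of all records with respect to one couple's vector $\theta$. Applying Lemma A.1(d) to the probability of each record sequence gives

$$\mathbb E[W(\pi)\cdot\theta]=\mathbb E[W(\pi)\cdot\mathcal S]\le\mathbb E\max_wW(w)\cdot\mathcal S.$$

Condition on all Gaussian vectors, and let $a\in\mathbb R^k$ be a unit vector. Then $a\cdot\mathcal S$ is a sum of $n$ independent centered terms, each of size $O(t\sqrt\ell)=O(\epsilon/L)$. By orthonormality of the $v_b$ and disjointness of the $\mathcal I_b$, the total variance is

$$\lesssim\frac nG\Big(t^2+\frac{\delta^2}k\Big)\lesssim\frac{nt^2}{m\delta}=\frac\epsilon L.$$

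Lemma A.1(c) gives $\mathbb E\langle\pi,\xi\rangle\lesssim td\sqrt\epsilon$, which is at most $td/1000$ for small $\epsilon$.

Half of the users are targets, and no learner earns anything from carriers. The prior average of the reward difference is therefore $\gtrsim td\gtrsim\kappa\alpha/L$. □

### A.3 Proof of Theorem 4.1

**Upper bound.** Fix a prior as in Section A.1. The function $h$ is $d_0$-Lipschitz. For each $j<n$, monotonicity and orthogonality of martingale increments give

$$h(m,0)-h(0,n)\le h(m,j)-h(0,j)\le d_0\Big(\sum_{k<m}\mathbb E\operatorname{avg}_{u,x}\sum_s\beta\|\Delta\|^2\Big)^{1/2}.$$

The $k$th summand is evaluated after $k$ labels and $j$ records. By Lemma A.4 with $\eta=1$, it is $O(\partial\Psi(k,j))$, and $\Psi$ is bounded. The sum therefore averages to $O(m/n)$ over $j<n$. Choose $j$ for which it is at most this average.

**Lower bound.** Write $[s]$ for the point mass at $s$. Fix a strictly positive distribution $p^\circ$ on the six strata with mean reward zero, and put $b=\min_sp^\circ(s)/3$. Choose a bundle $w$ with $\|w\|=d_0$, and put $t=\epsilon\sqrt\alpha$ with $\epsilon\le b$. Take $m$ users with independent uniform signs $\theta_u$, and set

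$$p_{(u,i)}=p^\circ+\theta_ub\big([\mathrm{CT}]+[\mathrm{AB}]-[\mathrm{CB}]-[\mathrm{EX}]\big)+\theta_u\frac{tw_i}{d_0}\big([\mathrm{CB}]-[\mathrm{AB}]\big).$$

Since $tw_i/d_0\le t\sqrt\ell\le\epsilon$, every probability is at least $b$. The middle term affects neither records nor rewards. Hence $r_p(u)=(1+c)\theta_utw/d_0$.

The label learner gives $w$ to a user exactly when that user has a label and the first one is CT. Its expected reward is at least $(1-1/e)\,b(1+c)td_0$.

Changing one sign changes the law of the records by Kullback–Leibler divergence $O(nt^2/m)=O(\epsilon^2)$. By Pinsker's inequality, any record learner earns $O(\epsilon td_0)$. For small $\epsilon$, the difference is $\gtrsim d_0\sqrt\alpha$. □

### A.4 Proofs of Corollaries 5.1 and 5.2

*Proof of Corollary 5.1.* (a) Approximation by functions that are constant on $N$ consecutive blocks gives $d_N\le N^{-1/2}$. Also $d_0=1$, so $1\le\kappa\le\sqrt2$.

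(b) The rows $\chi$ form an orthonormal basis. If $\dim E<\ell/2$, their mean squared distance from $E+\operatorname{span}(1)$ is at least $1/2$. Thus $d_{\ell/2-1}^2\ge1/8$, and $\sqrt\ell/4\le\kappa\le\sqrt\ell$. Apply Corollary 3.3. □

*Proof of Corollary 5.2.* Constants may now depend on $D$. We use three published results.

1. A family of halfspace subsets of a finite point set, with pairwise normalized Hamming distances above $r$, has $O(r^{-D})$ members [7; 14, Section 5.3].
2. There are sets of $\ell_0$ points in $\mathbb R^D$ whose halfspace discrepancy is $\gtrsim\ell_0^{1/2-1/(2D)}$ [1].
3. The discrepancy of a set system with $M$ sets and incidence matrix $W$ is at most $O(\sqrt{\log 2M})$ times
$$\gamma_2(W)=\max_{\mu,\nu}\big\|\operatorname{diag}(\mu)^{1/2}\,W\operatorname{diag}(\nu)^{1/2}\big\|_*.$$
Here $\mu,\nu$ are probability vectors on sets and points, and $\|\cdot\|_*$ is the trace norm [15].

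For the upper bound, replace the menu by a Hamming $\alpha$-net of at least two bundles that contains $0$. This costs the label learner at most $\alpha$. By result 1, the net has $O(\alpha^{-D})$ members. The spans of coarser nets give $d_N\lesssim N^{-1/(2D)}$. Hence $\kappa\alpha\lesssim\alpha^{1/2+1/(2D)}$, and Theorem 3.1 applies.

For the lower bound, take the points of result 2 with $\ell_0=\lfloor n/(2m)\rfloor$, and the maximizers $\mu,\nu$ of result 3. Form a catalog by repeating point $i$ exactly $\lceil\ell_0\nu_i\rceil$ times. It has $\ell\le2\ell_0\le n/m$ items, and point $i$ has share $\nu'_i\ge\nu_i/2$.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $\operatorname{diag}(\mu)^{1/2}W\operatorname{diag}(\nu')^{1/2}$. Their sum is at least $\gamma_2(W)/\sqrt2$. Low-rank approximation gives

$$\sum_{k\ge N}s_k^2\le d_{N-1}^2\le\kappa^2/N,$$

so $s_k\le2\kappa/k$. Since $L\lesssim\log(2\ell_0)$, it follows that

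$$\kappa\gtrsim\frac{\ell_0^{1/2-1/(2D)}}{\log^{3/2}(2\ell_0)}.$$

Theorem 3.2 completes the proof. □
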